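# On a short proof of the policy performance bounds for approximate bisimulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregating states that are close in the bisimulation metric is a standard way to shrink a Markov Decision Process (MDP). Tercan and Ozay bounded the suboptimality of two policies, the "naive" and "smart" refinements, obtained by solving the aggregated MDP. We give a short, self-contained proof of both bounds with the same hypotheses and constants. The idea is to compare the abstract action values at one state with the true action values at every other state. A single scalar inequality then replaces the Lipschitz theorem for the optimal value function, the value error theorem for aggregation, and the separate estimates for the two refinements. The proof uses no induction and no limit. We also give an example showing that neither constant can be improved.

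## 1 Introduction

A state abstraction is useful when solving the small MDP yields a good policy for the large one. For abstractions built from the bisimulation metric of [2], Tercan and Ozay [8, Theorem 2] proved such a guarantee. If every cluster has diameter at most $\epsilon_B$, the naive refinement loses at most $2\epsilon_B/(1-\gamma)^3$ and the smart refinement loses at most $2\gamma\epsilon_B/(1-\gamma)^3$. Their proof imports two results, each established by induction over value iteration. The first says that the optimal value function is Lipschitz in the metric [2, Theorem 5.1], and the second bounds the value error of aggregation [2, Theorem 5.2]. They then derive an action-value estimate for each refinement and apply the performance difference lemma.

A shorter proof can be assembled from earlier work. The calculation behind the Lipschitz theorem shows that states in a cluster have similar optimal action values. The naive bound then follows from the known guarantee for such abstractions ([1, Lemma 1], [4]; see also [5]). The smart bound follows from the value error and the greedy-policy bound of [6]. This is the shortest earlier route we know. Written out, it takes three fixed-point arguments: one for Lipschitz continuity, one for the aggregation error, and one for the policy loss.

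In this paper, we show that the first of these is unnecessary. If the aggregation error is measured between *two different states*, with their distance subtracted, it can be bounded in terms of itself without knowing any regularity of either value function. The same calculation covers both refinements.

The closest work in spirit is [7], which also compares states of two MDPs and combines a triangle inequality with a self-bounding estimate. It treats aggregation by representative states. To do so, it constructs a new metric between MDPs, proves a value bound and a triangle inequality for that metric by induction, and passes through an intermediate MDP. Our argument needs no auxiliary metric or MDP. The coupling view of the bisimulation metric comes from [2, 3], and our last step is the classical argument of [6], which we reproduce in full.

## 2 Preliminaries

This section fixes the setting, which is that of [8].

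Let $\mathrm M=(\mathcal S,\mathcal A,\mathrm P,\mathrm r,\gamma)$ be a finite MDP with rewards in $[0,1]$ and $\gamma\in[0,1)$. We write $V^\pi$ for the value of a policy $\pi$. The optimal values satisfy $V^*\ge V^\pi$ and the Bellman equations

$$Q^*(s,a)=\mathrm r(s,a)+\gamma\sum_{s'}\mathrm P(s'|s,a)V^*(s'),\qquad V^*(s)=\max_a Q^*(s,a).$$

An abstraction is a surjection $\phi:\mathcal S\to\mathcal S_\phi$, and $\mathcal N(s)=\phi^{-1}(\phi(s))$ is the cluster of $s$. The abstract MDP $\mathrm M_\phi=(\mathcal S_\phi,\mathcal A,\mathrm P_\phi,\mathrm r_\phi,\gamma)$ averages over clusters:

$$\mathrm r_\phi(\phi(s),a)=\frac1{|\mathcal N(s)|}\sum_{u\in\mathcal N(s)}\mathrm r(u,a),\qquad \mathrm P_\phi(z|\phi(s),a)=\frac1{|\mathcal N(s)|}\sum_{u\in\mathcal N(s)}\mathrm P(\phi^{-1}(z)|u,a). \tag{1}$$

Its optimal value function is $V^*_\phi$, and we put $W(s)=V^*_\phi(\phi(s))$.

A semimetric is a nonnegative symmetric function that vanishes on the diagonal and satisfies the triangle inequality. For a semimetric $d$ on $\mathcal S$, the Kantorovich distance $T_K(d)(\mu,\nu)$ is the minimum of $\mathbb E\,d(X,Y)$ over all couplings, that is, all random pairs with $X\sim\mu$ and $Y\sim\nu$.

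**Definition 1** ([2]). *The bisimulation metric $d_{\rm fix}$ is the least semimetric $d:\mathcal S\times\mathcal S\to[0,1]$ satisfying*

$$d(s,t)=\max_a\Big\{(1-\gamma)|\mathrm r(s,a)-\mathrm r(t,a)|+\gamma\,T_K(d)\big(\mathrm P(\cdot|s,a),\mathrm P(\cdot|t,a)\big)\Big\}. \tag{2}$$

**Definition 2** ([8]). *The map $\phi$ is an $\epsilon_B$-approximate bisimulation abstraction if $d_{\rm fix}(u,s)\le\epsilon_B$ whenever $u\in\mathcal N(s)$.*

We rescale by setting $\rho=d_{\rm fix}/(1-\gamma)$ and $\delta=\epsilon_B/(1-\gamma)$. By Equation (2), for all $s,t,a$ an optimal coupling of $X\sim\mathrm P(\cdot|s,a)$ and $Y\sim\mathrm P(\cdot|t,a)$ satisfies

$$|\mathrm r(s,a)-\mathrm r(t,a)|+\gamma\,\mathbb E\,\rho(X,Y)\le\rho(s,t). \tag{3}$$

**Definition 3** ([8]). *The naive refinement $\pi_{\phi,N}$ is greedy for $\hat Q$ and the smart refinement $\pi_{\phi,S}$ is greedy for $\bar Q$, with ties broken arbitrarily, where*

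$$\hat Q(s,a)=\mathrm r_\phi(\phi(s),a)+\gamma\sum_z\mathrm P_\phi(z|\phi(s),a)V^*_\phi(z),\qquad \bar Q(s,a)=\mathrm r(s,a)+\gamma\sum_{s'}\mathrm P(s'|s,a)W(s').$$

In this notation, the Bellman equation of $\mathrm M_\phi$ and Equation (1) give

$$W(s)=\max_a\hat Q(s,a),\qquad \hat Q(s,a)=\frac1{|\mathcal N(s)|}\sum_{u\in\mathcal N(s)}\bar Q(u,a). \tag{4}$$

## 3 Comparing Abstract and Original Action Values

Maximizing turns $\hat Q$ into $W$, one transition turns $W$ into $\bar Q$, and averaging turns $\bar Q$ back into $\hat Q$. We follow the error once around this cycle. The states $s$ and $t$ below need not share a cluster.

**Lemma 1.** *If $\phi$ is an $\epsilon_B$-approximate bisimulation abstraction, then for all $s,t\in\mathcal S$ and $a\in\mathcal A$,*

$$|\hat Q(s,a)-Q^*(t,a)|\le\rho(s,t)+\frac{\delta}{1-\gamma},\qquad |\bar Q(s,a)-Q^*(t,a)|\le\rho(s,t)+\frac{\gamma\delta}{1-\gamma}.$$

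**Proof of Lemma 1** Let

$$c=\max_{s,t,a}\big\{|\hat Q(s,a)-Q^*(t,a)|-\rho(s,t)\big\}.$$

*Maximize.* Since $|\max f-\max g|\le\max|f-g|$, for all $s,t$ we have

$$|W(s)-V^*(t)|\le\rho(s,t)+c. \tag{5}$$

*Couple.* For any $s,t,a$, take $(X,Y)$ as in Equation (3) and apply Equation (5) at $(X,Y)$:

$$|\bar Q(s,a)-Q^*(t,a)|\le|\mathrm r(s,a)-\mathrm r(t,a)|+\gamma\,\mathbb E|W(X)-V^*(Y)|\le\rho(s,t)+\gamma c. \tag{6}$$

*Average.* Every $u\in\mathcal N(s)$ has $\rho(u,t)\le\rho(s,t)+\delta$ by the triangle inequality. Averaging Equation (6) at $(u,t)$ over these $u$ and using Equation (4) gives

$$|\hat Q(s,a)-Q^*(t,a)|\le\rho(s,t)+\delta+\gamma c.$$

Hence $c\le\delta+\gamma c$, that is, $c\le\delta/(1-\gamma)$. This is the first claim, and Equation (6) gives the second. □

**Remark 1.** *In [8], $T_K$ is computed by the equivalent dual program, which maximizes $\mathbb E_\mu w-\mathbb E_\nu w$ over $w:\mathcal S\to[0,1]$ with $w(x)-w(y)\le d_{\rm fix}(x,y)$. A reader who takes that program as the definition does not need the duality theorem. Given $f(x)-g(y)\le\rho(x,y)+c$ for all $x,y$, put $h(x)=\min_y\{g(y)+\rho(x,y)\}$. Then $f-c\le h\le g$ and $(1-\gamma)(h-\min h)$ is feasible, so*

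$$\mathbb E_\mu f-\mathbb E_\nu g\le \frac{T_K(d_{\rm fix})(\mu,\nu)}{1-\gamma}+c.$$

*Applying this to $W$ and $V^*$ in both orders and using Equation (2) yields the bound in Equation (6).*

## 4 Suboptimality Bounds for the Two Refinements

We can now prove the main theorem of [8].

**Theorem 1.** *For every $\epsilon_B$-approximate bisimulation abstraction $\phi$ of $\mathrm M$,*

$$\|V^*-V^{\pi_{\phi,N}}\|_\infty\le\frac{2\epsilon_B}{(1-\gamma)^3}, \tag{7}$$

*and*

$$\|V^*-V^{\pi_{\phi,S}}\|_\infty\le\frac{2\gamma\epsilon_B}{(1-\gamma)^3}. \tag{8}$$

**Proof of Equations (7) and (8)** Taking $t=s$ in Lemma 1 gives

$$\|\hat Q-Q^*\|_\infty\le\frac{\epsilon_B}{(1-\gamma)^2},\qquad \|\bar Q-Q^*\|_\infty\le\frac{\gamma\epsilon_B}{(1-\gamma)^2}. \tag{9}$$

Let $Q$ be $\hat Q$ or $\bar Q$, and let $\pi$ be greedy for $Q$. Put $e=\|Q-Q^*\|_\infty$ and $L=\max_s(V^*(s)-V^\pi(s))=\|V^*-V^\pi\|_\infty$. For every $s$,

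$$V^*(s)\le Q(s,\pi(s))+e\le Q^*(s,\pi(s))+2e\le V^\pi(s)+\gamma L+2e.$$

The first inequality holds because $\pi$ is greedy. The last holds because

$$Q^*(s,\pi(s))-V^\pi(s)=\gamma\sum_{s'}\mathrm P(s'|s,\pi(s))\big(V^*(s')-V^\pi(s')\big).$$

Thus $L\le2e/(1-\gamma)$, and Equation (9) finishes the proof. □

**Remark 2.** *The two estimates that [8] imports from [2] are by-products of Lemma 1. Taking $\phi$ to be the identity and $\delta=0$ in Equation (5) gives $(1-\gamma)|V^*(s)-V^*(t)|\le d_{\rm fix}(s,t)$. Taking $t=s$ for a general $\phi$ gives $\|W-V^*\|_\infty\le\epsilon_B/(1-\gamma)^2$.*

### 4.1 Sharpness and Discussion

The proof of Theorem 1 is complete. As a separate matter, we check that it gives nothing away in the worst case. The example adapts a device from lower bounds for aggregated value iteration ([9], [10]), in which an overvalued self-loop traps a greedy policy.

**Proposition 1.** *Fix $0<\gamma<1$ and $0<\epsilon_B\le(1-\gamma)^2/6$. Neither right-hand side in Theorem 1 can be replaced by a smaller number valid for all finite MDPs and all $\epsilon_B$-approximate bisimulation abstractions.*

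**Proof of Proposition 1** Put $\kappa=\delta/(1-\gamma)\le1/6$ and fix $0<\eta<2\kappa$. There is a good action $g$ and a bad action $b$, with base rewards $R(g)=\frac12$ and $R(b)=\frac12-\eta$. There are three clusters, indexed by $i\in\{-1,0,1\}$. Cluster $i$ consists of a base state $x_i$ and $n$ extra states.

- At $x_i$, action $a$ pays $R(a)$. Action $b$ stays at $x_i$, and action $g$ moves to $x_{-1}$.
- At an extra state of cluster $i$, action $a$ pays $R(a)+\sigma\delta$ and moves to $x_\sigma$. Here $\sigma=i$ if $i=\pm1$. If $i=0$, then $\sigma=1$ for $b$ and $\sigma=-1$ for $g$.

All rewards lie in $[0,1]$, since $\eta+\delta\le3\kappa\le\frac12$.

All successors are base states, and the base states have identical rewards. By Equation (2), the largest distance $m$ between base states satisfies $m\le\gamma m$, so $m=0$. Therefore $\rho(s,t)=\max_a|\mathrm r(s,a)-\mathrm r(t,a)|$ for all $s,t$. This is at most $\delta$ within each cluster, so the abstraction is $\epsilon_B$-approximate. Each base state has optimal value $v=1/(2(1-\gamma))$, and a policy that chooses $b$ there loses exactly $\eta/(1-\gamma)$.

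As $n\to\infty$, the rewards and transitions of the three-state MDP $\mathrm M_\phi$ converge to those of the extra states. Optimal discounted values are continuous in these data, so $W(x_{\pm1})\to v\pm\kappa$. Using $\delta+\gamma\kappa=\kappa$, we obtain

$$\hat Q(x_0,b)-\hat Q(x_0,g)\to2\kappa-\eta,\qquad \bar Q(x_1,b)-\bar Q(x_1,g)\to2\gamma\kappa-\eta.$$

For large $n$, the naive refinement therefore chooses $b$ at $x_0$. If $\eta<2\gamma\kappa$, the smart refinement chooses $b$ at $x_1$. Letting $\eta$ increase to $2\kappa$ and to $2\gamma\kappa$, respectively, makes the loss $\eta/(1-\gamma)$ approach the right-hand sides of Equations (7) and (8). □

This accounts for all three factors of $1/(1-\gamma)$ in Theorem 1. One is the normalization of $d_{\rm fix}$. The other two come from the inequalities $c\le\delta+\gamma c$ and $L\le2e+\gamma L$, and the example shows that both are needed.

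## 5 Conclusions

We proved both performance bounds of Tercan and Ozay directly from the Bellman equations and the definition of the bisimulation metric. Comparing action values at two arbitrary states removes the need for a preliminary Lipschitz theorem and treats the two refinements together. The smart refinement gains its factor of $\gamma$ because it uses the action values after the discounted transition and before the cluster average. The resulting constants are optimal for every $\gamma\in(0,1)$ and all sufficiently small $\epsilon_B$.
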